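Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Proper Efficiency on Lower Sections for Cones with Empty Interior

**Abstract.** Luc and Zălinescu showed that, under an asymptotic condition, proper efficiency in the sense of Lampe can be tested on one lower section when the ordering cone has interior points. We study how far that assumption can be weakened for closed convex cones with a convex base. In a Banach space with an equivalent uniformly Gâteaux differentiable norm, the family of all lower sections is a valid test exactly when the cone is generating; if the interior is empty, uncountably many sections are needed. Among Banach spaces with an unconditional basis, countable or not, such a norm is also necessary for the test to hold for all these generating cones. The test fails for a generating cone and a closed bounded set in a reflexive Banach space, and also in a separable Fréchet space.

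**Key Words.** Proper efficiency, lower sections, generating cones, asymptotically compact sets, Hilbert generated spaces, uniformly Gâteaux differentiable norms.

## 1. Introduction

Luc (Refs. 1 and 2) proved in finite dimensions that, under a condition on the asymptotic cone, a point is properly efficient in a set as soon as it is properly efficient in a suitable lower section. Zălinescu (Ref. 3, Propositions 4.2 and 4.3) obtained this in every locally convex space, for bounded sets and for sets which are asymptotically compact outside a bounded set. Both authors need an ordering cone with nonempty interior, which excludes the positive cones of $\ell^p$ and $L^p[0,1]$ for $p<\infty$. The natural substitute is a generating cone, with all lower sections allowed in the test. We show that, in contrast with Ref. 3, the outcome then depends on the space. For closed generating cones with a convex base, the test works in every Banach space with an equivalent uniformly Gâteaux differentiable norm (Proposition 3.1). It fails for some such cone in every other Banach space with an unconditional basis (Proposition 3.2).

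The positive part passes through Benson's proper efficiency (Ref. 4). Its equivalence with the notion used here, also called Henig global proper efficiency, is classical in finite dimensions (Ref. 5). The infinite-dimensional comparisons in Refs. 6 and 7 use compactness, convexity, or separation assumptions; we use a covering property of the space instead.

## 2. Preliminary Notions and Notations

Except in Example 3.3, $E\ne\{0\}$ is a real Banach space. An *ordering cone* is a closed convex cone $C\neq\{0\}$ with a convex base. Having such a base amounts to the existence of $h\in E^*$ with $h>0$ on $C\setminus\{0\}$; see Proposition 4.1 of Ref. 3. We write $u\le v$ for $v-u\in C$. The cone is *generating* if $C-C=E$.

As in Ref. 3, $X_\infty=\bigcap_{t>0}\operatorname{cl}([0,t]\cdot X)$, and $X$ is *asymptotically compact* if $V\cap([0,1]\cdot X)$ is relatively compact for some neighborhood $V$ of $0$. We call a nonempty set $X$ *admissible* if $X_\infty\cap(-C)=\{0\}$ and

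(CA) $X\setminus X_0$ is asymptotically compact for some bounded set $X_0$.

Nonempty bounded sets are admissible.

For $x\in X$, the relation $x\in\operatorname{PropE}(X,C)$ means that there is a convex cone $K$ with
$$C\setminus\{0\}\subset\operatorname{int}(K),\qquad (x-X)\cap K=\{0\}.$$
The point $x$ is *Benson properly efficient* in $X$ if
$$C\cap\operatorname{cl}(\operatorname{cone}(x-X-C))=\{0\}.\tag{1}$$

A nonempty set $T\subset C$ is a *test set* for $C$ if, for every admissible $X$ and every $x\in X$,
$$\big[\,x\in\operatorname{PropE}(X\cap(x+e-C),C),\ \forall e\in T\,\big]\ \Rightarrow\ x\in\operatorname{PropE}(X,C).\tag{2}$$
The reverse implication is trivial. By Proposition 4.3 of Ref. 3, $\{e\}$ is a test set whenever $e\in\operatorname{int}(C)$.

**Remark 2.1.** Let $x\in X$ and $A=x-X$.

(a) Let $F\subset E^*$ be nonempty and equicontinuous, and put $\psi=\inf_{f\in F}f$. If $\psi>0$ on $C\setminus\{0\}$ and $\psi\le0$ on $A$, then $x\in\operatorname{PropE}(X,C)$. Indeed, $\psi$ is continuous and superlinear, so $K=\{0\}\cup\{\psi>0\}$ works.

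(b) If $x\in\operatorname{PropE}(X,C)$, then (1) holds. This is clear if $K=E$, since then $A=\{0\}$. Otherwise, $0\notin\operatorname{int}(K)$, so $A$ misses $\operatorname{int}(K)$. As $\operatorname{int}(K)+C\subset\operatorname{int}(K)$, so do $\operatorname{cone}(A-C)$ and its closure.

A Banach space $Z$ is *Hilbert generated* if there is a bounded linear operator $J:\ell^2(\Gamma)\to Z$ with dense range, for some set $\Gamma$. We use two known results.

**Proposition 2.1.** (Refs. 8 and 9). The following are equivalent:

(i) $E$ has an equivalent uniformly Gâteaux differentiable norm;

(ii) $E$ is isomorphic to a closed subspace of a Hilbert generated space;

(iii) the unit ball of $E$ contains a set $\Delta$ with dense linear span such that, for every $\epsilon>0$, one can write $\Delta=\bigcup_{n\ge1}\Delta_n$ with
$$\operatorname{card}\{u\in\Delta_n:|f(u)|>\epsilon\}<n,\qquad\text{for all } n \text{ and all } f\in E^*,\ \|f\|\le1.$$

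Such spaces will be called *UG spaces*. They include all separable and all superreflexive Banach spaces, $c_0(\Gamma)$, and $L^1(\mu)$ for $\sigma$-finite $\mu$.

**Proposition 2.2.** (Krein–Šmulian; see Ref. 10). If $C$ is a closed generating convex cone, there is $M>0$ such that every $w\in E$ satisfies $w\le b$ for some $b\in C$ with $\|b\|\le M\|w\|$.

Unconditional bases $(u_\gamma)_{\gamma\in\Gamma}$ may be uncountable. With such a basis, we always use an equivalent norm that is invariant under changes of sign of the coordinates $y_\gamma=u_\gamma^*(y)$. Every vector has countable support, and the coordinatewise positive part $y\mapsto y^+$ is continuous.

## 3. Results

We begin with the positive result.

**Proposition 3.1.** Let $E$ be a UG space, $C$ an ordering cone, and $T\subset C$ a convex set containing a nonzero point. The following are equivalent:

(i) $T-C$ is absorbing;

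(ii) $T$ is a test set for $C$;

(iii) (2) holds for all compact sets $X$ contained in a subspace of dimension at most two.

The implication (i)$\Rightarrow$(ii) holds for every $T\subset C$. In particular, $C$ is a test set for itself iff it is generating.

For $T=\{e\}$, condition (i) says that $e\in\operatorname{int}(C)$, by Baire's theorem; this is the hypothesis of Ref. 3. The proof rests on two lemmas. In the first one, the choice of a maximal frequent subset is borrowed from proofs of the sunflower lemma (see Ref. 11).

**Lemma 3.1.** Let $Z$ be Hilbert generated, and let $g:Z\to\,]0,\infty[$ be continuous. There are sets $Z_n$, $n\geq1$, covering $Z$ and numbers $\delta_n>0$ with the following property. For every finite convex combination $\sum_{i\in I}\lambda_iz_i$ of points of $Z_n$, there is $I'\subset I$ such that
$$\lambda(I'):=\sum_{i\in I'}\lambda_i\ge\delta_n,\qquad g\Big(\lambda(I')^{-1}\sum_{i\in I'}\lambda_iz_i\Big)\ge\delta_n.$$

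**Proof.** Let $J:\ell^2(\Gamma)\to Z$ have dense range and $\|J\|\le1$. For $z\in Z$ and $l\ge1$, choose $y_l(z)\in\ell^2(\Gamma)$, with finite support and rational entries, such that $\|z-Jy_l(z)\|\le2^{-l}$. Put
$$P_l(z)=\{J(1_S\,y_l(z)):S\subset\Gamma\},$$
$$L_m(z)=\{v\in Z:\operatorname{dist}(v,P_l(z))\le2^{1-l},\ l=1,\dots,m\}.$$

For each $z$, there is $m$ such that $g\ge1/m$ on $L_m(z)$. If not, take $v_m\in L_m(z)$ with $g(v_m)<1/m$. As each $P_l(z)$ is finite, the sequence $(v_m)$ is totally bounded. It therefore has a cluster point, at which $g$ vanishes. This is impossible.

Enumerate the rationals as $q_1,q_2,\dots$, and consider the finite sets of triples
$$\Sigma_m(z)=\{(l,\gamma,q):l\le m,\ \gamma\in\Gamma,\ q=y_l(z)(\gamma)\ne0\}.$$
Let $Z_{m,k}$ consist of those $z$ for which $g\ge1/m$ on $L_m(z)$, the set $\Sigma_m(z)$ has at most $k$ elements, and only $q_1,\dots,q_k$ occur as third components in $\Sigma_m(z)$. These countably many sets cover $Z$. Fix $m$ and $k$, put $M=\max_{j\le k}|q_j|$, and choose $\theta\in\,]0,1[$ with $kM\sqrt\theta\le2^{-m}$. We show that the constant $\min\{\theta^k,1/m\}$ works for $Z_{m,k}$.

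Consider a convex combination $\sum_{i\in I}\lambda_iz_i$ of points of $Z_{m,k}$. For a finite set $R$ of triples, put $I_R=\{i:R\subset\Sigma_m(z_i)\}$. The inequality $\lambda(I_R)\ge\theta^{|R|}$ holds for $R=\varnothing$, and it forces $|R|\le k$. Choose $R$ of largest cardinality satisfying it. Then, $\lambda(I_R)\ge\theta^k$ and
$$\lambda(I_{R\cup\{\tau\}})<\theta\,\lambda(I_R),\qquad\text{for every triple }\tau\notin R.\tag{3}$$
Put $\mu_i=\lambda_i/\lambda(I_R)$ and $\bar z=\sum_{i\in I_R}\mu_iz_i$.

For $l\le m$, let $r_l\in\ell^2(\Gamma)$ have the entry $q$ at $\gamma$ when $(l,\gamma,q)\in R$, and the entry $0$ elsewhere. This vector is a restriction of $y_l(z_i)$ for every $i\in I_R$, so $Jr_l\in P_l(z_i)$. Let
$$w_l=\sum_{i\in I_R}\mu_i\,(y_l(z_i)-r_l).$$
Clearly, $\|w_l\|_1\le kM$. A nonzero entry $q$ of $y_l(z_i)-r_l$ at $\gamma$ corresponds to a triple $(l,\gamma,q)\in\Sigma_m(z_i)\setminus R$, and at most $k$ values of $q$ can occur. Thus, (3) gives $\|w_l\|_\infty\le kM\theta$, whence $\|w_l\|_2\le kM\sqrt\theta\le2^{-m}$. Consequently,
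$$\|\bar z-Jr_l\|\le2^{-l}+\|Jw_l\|\le2^{1-l},\qquad l=1,\dots,m.$$
So $\bar z\in L_m(z_i)$ for any $i\in I_R$, and $g(\bar z)\ge1/m$. Take $I'=I_R$. □

**Lemma 3.2.** Let $E$ be a UG space, $C$ an ordering cone, and $x\in X\subset E$. If (1) holds, then $x\in\operatorname{PropE}(X,C)$.

**Proof.** After renorming, $E$ is a closed subspace of a Hilbert generated space $Z$. Put
$$A=x-X,\qquad D=\operatorname{cl}(\operatorname{cone}(A-C)),\qquad B=\{c\in C:h(c)=1\}.$$
The function $d=\operatorname{dist}(\cdot,D)$ is positively homogeneous on $Z$. Since $0\in A$, we have $D-C\subset D$, and so $d(z+c)\ge d(z)$ for $c\in C$. By (1), the closed sets $B$ and $D$ are disjoint. Hence, Lemma 3.1 applies to $g=d+\operatorname{dist}(\cdot,B)$.

Let $B_n$ be the convex hull of $B\cap Z_n$; we omit the indices for which it is empty. Every $b\in B_n$ can be written as $\lambda\bar z+c$, with $\lambda\ge\delta_n$, $c\in C$, $\bar z\in B$, and $d(\bar z)=g(\bar z)\ge\delta_n$. Therefore,
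$$d(b)\ge\delta_n^2,\qquad\forall b\in B_n.$$

For $a\in A$, the convex cone $\mathbb R_+a-C$ is contained in $D$. By the separation theorem, there is $f_{a,n}\in E^*$ of norm one with
$$f_{a,n}(a)\le0,\qquad f_{a,n}\ge0\ \text{on }C,\qquad f_{a,n}\ge\delta_n^2\ \text{on }B_n.$$
The functionals $f_a=\sum_n2^{-n}f_{a,n}$ satisfy $\|f_a\|\le1$, $f_a(a)\le0$, and $f_a\ge2^{-n}\delta_n^2$ on $B_n$. As the sets $B_n$ cover $B$, Remark 2.1(a) applies to $F=\{f_a:a\in A\}$. □

**Proof of Proposition 3.1.**

(i)$\Rightarrow$(ii). Let $X$ be admissible and $x\in X\setminus\operatorname{PropE}(X,C)$. By Lemma 3.2, there are $c\in C\setminus\{0\}$, $a_n\in x-X$, $c_n\in C$, and $t_n\ge0$ such that
$$t_n(a_n-c_n)=c-v_n,\qquad v_n\to0.\tag{4}$$
Dropping finitely many terms, we have $t_nh(a_n)\ge h(c)/2>0$. So, $w_n=v_n/t_n$ satisfies
$$a_n+w_n\in C,\qquad \|w_n\|/\|a_n\|\to0.\tag{5}$$

The sequence $(a_n)$ is bounded. Otherwise, (CA) gives a subsequence along which $\|a_n\|\to\infty$ and $(x-a_n)/\|a_n\|$ converges. The limit has norm one and belongs to $X_\infty$. By (5), it also belongs to $-C$, contrary to admissibility. Hence, $w_n\to0$.

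By (i), $C$ is generating. Using Proposition 2.2 and passing to a subsequence, we find $b_n\in C$ with $w_n\le b_n$ and $\|b_n\|\le4^{-n}$. Let $b=\sum_n2^nb_n\in C$. By (i), $sb\le e$ for some $s>0$ and $e\in T$. For all large $n$,
$$w_n\le b_n\le2^{-n}b\le sb\le e.$$
Together with (5), this gives $x-a_n\in X\cap(x+e-C)$. By (4), condition (1) fails for this section. By Remark 2.1(b), $x$ is not properly efficient in it.

(ii)$\Rightarrow$(iii) is obvious.

(iii)$\Rightarrow$(i). The set $T-C$ is convex and contains $0$. If it is not absorbing, there is $v\in E$ with $sv\notin T-C$ for all $s>0$. Take $c\in T\setminus\{0\}$ and
$$X=\{s^2v-sc:0\le s\le1\}.$$
If $s>0$ and $s^2v-sc\le e\in T$, then
$$s^2(1+s)^{-1}v\le(1+s)^{-1}(e+sc)\in T,$$
which is excluded. Thus, $X\cap(e-C)=\{0\}$ for every $e\in T$. However, a cone having $c$ in its interior contains the nonzero point $s(c-sv)\in-X$ for small $s>0$. So $0\notin\operatorname{PropE}(X,C)$, and (2) fails. □

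The next result shows that the assumption on $E$ cannot be weakened among spaces with an unconditional basis.

**Proposition 3.2.** Let $E$ have an unconditional basis. The following are equivalent:

(i) $E$ is a UG space;

(ii) every generating ordering cone in $E$ is a test set for itself.

If (i) fails, there are a generating ordering cone $C$ with a bounded convex base and a closed bounded set $X\ni0$ such that
$$0\in\operatorname{PropE}(X\cap(e-C),C),\ \forall e\in C,\qquad 0\notin\operatorname{PropE}(X,C).\tag{6}$$

The construction is contained in the following lemma.

**Lemma 3.3.** Let $Y$ be a Banach space with an unconditional basis $(u_\gamma)_{\gamma\in\Gamma}$, $\|u_\gamma\|\le1$. Let $\mathscr A$ be a family of nonempty finite subsets of $\Gamma$, containing the singletons, such that:

(a) the functionals $\sigma_S=\sum_{\gamma\in S}u_\gamma^*$, $S\in\mathscr A$, are uniformly bounded;

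(b) whenever $\Gamma=\bigcup_{n\ge1}\Gamma_n$, some $\Gamma_n$ contains members of $\mathscr A$ of arbitrarily large cardinality.

Then, $\mathbb R\times Y$ contains $C$ and $X$ as in the last assertion of Proposition 3.2. Moreover, $0$ is properly efficient in every countable subset of $X$ containing it.

**Proof.** Give $\mathbb R\times Y$ the norm $|t|+\|y\|$, and let
$$C=\{(t,y):\ \|y\|\le t,\ \ y_\gamma\ge0\ (\gamma\in\Gamma),\ \ \sigma_S(y)\le t\ (S\in\mathscr A)\}.$$
This is a closed convex cone, and its intersection with $\{t=1\}$ is a bounded convex base containing all the points $(1,u_\gamma)$. It is generating, because
$$(t,y)=(s+t,y^+)-(s,y^+-y)$$
and, by (a), both terms lie in $C$ for large $s$.

By (b), $\Gamma$ is uncountable, and $\mathscr A$ has the same cardinality as $\Gamma$. Transfinite induction gives an injection $\varphi:\mathscr A\to\Gamma$ with $\varphi(S)\notin S$. Define
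$$a_S=\Big(1,\ |S|^{-1}\Big(\sum_{\gamma\in S}u_\gamma-u_{\varphi(S)}\Big)\Big),\qquad X=\{0\}\cup\{-a_S:S\in\mathscr A\}.$$
The set $X$ is bounded.

Let $K$ be a convex cone with $C\setminus\{0\}\subset\operatorname{int}(K)$. Let $\Gamma_n$ be the set of those $\gamma$ for which $K$ contains the closed ball with center $(1,u_\gamma)$ and radius $1/n$. By (b), some $\Gamma_n$ contains a set $S\in\mathscr A$ with $|S|\ge n$. Then, $a_S$ is the average of the points $(1,u_\gamma-|S|^{-1}u_{\varphi(S)})$, $\gamma\in S$, all of which lie in $K$. So $a_S\in K$. This proves that $0\notin\operatorname{PropE}(X,C)$.

Now, let $\mathscr A_0\subset\mathscr A$ be nonempty and countable, with union $\Gamma_0$. Choose numbers $\rho_\gamma>0$, $\gamma\in\Gamma_0$, with sum $1$, and put $\rho=\sum_{\gamma\in\Gamma_0}\rho_\gamma u_\gamma^*$. By (a), the functionals
$$f_S(t,y)=(t-\sigma_S(y))+\rho(y)+y_{\varphi(S)},\qquad S\in\mathscr A_0,$$
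are uniformly bounded, and
$$f_S(a_S)\le|S|^{-1}\Big(\sum_{\gamma\in S}\rho_\gamma-1\Big)\le0.$$
At a point $(t,y)\in C\setminus\{0\}$, the three terms of $f_S$ are nonnegative. If $\rho(y)>0$, then $\inf_Sf_S(t,y)\ge\rho(y)>0$. If $\rho(y)=0$, then $y$ vanishes on $\Gamma_0$, and $\inf_Sf_S(t,y)\ge t>0$. Remark 2.1(a) gives the assertion about countable subsets.

If $e=(t,y)\in C$ and $-a_S\in e-C$, then $y_{\varphi(S)}\ge1/|S|$. As $y$ has countable support and $\varphi$ is injective, every lower section of $X$ is countable. This proves (6).

Finally, suppose that distinct points $a_{S_n}$ converge to $(1,y)$. Since $\varphi$ is injective, the coordinates of $y$ are nonnegative. Hence,
$$y=y^+=\lim_n|S_n|^{-1}\sum_{\gamma\in S_n}u_\gamma,$$
and $(1,y)\in C\setminus\{0\}$. This contradicts the proper efficiency of $0$ in $\{0\}\cup\{-a_{S_n}:n\ge1\}$. Thus, $X$ is closed. □

**Proof of Proposition 3.2.** Proposition 3.1 gives (i)$\Rightarrow$(ii). Suppose that (i) fails. Normalize the basis and single out one of its vectors $u_0$. Then, $E$ is isomorphic to $\mathbb R\times Y$, where $Y$ is the closed span of the remaining vectors $u_\gamma$, $\gamma\in\Gamma$. For some $\epsilon\in\,]0,1[$, the basis of $E$ has no decomposition as in Proposition 2.1(iii).

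Let $\mathscr A$ consist of the nonempty finite sets $S\subset\Gamma$ with $\|\sigma_S\|\le1/\epsilon$. It contains the singletons and satisfies (a). If $f\in E^*$, $\|f\|\le1$, and $|f(u_\gamma)|>\epsilon$ for all $\gamma$ in a nonempty finite set $S\subset\Gamma$, then
$$\epsilon|\sigma_S(y)|\le f\Big(\sum_{\gamma\in S}\operatorname{sign}(f(u_\gamma))\,|y_\gamma|\,u_\gamma\Big)\le\|y\|,\qquad\forall y\in Y,$$
and so $S\in\mathscr A$.

If (b) failed, there would be a cover $(\Gamma_n)$ of $\Gamma$ and integers $2<k_1<k_2<\cdots$ such that the members of $\mathscr A$ contained in $\Gamma_n$ have fewer than $k_n$ elements. Taking $\Delta_2=\{u_0\}$, $\Delta_{k_n}=\{u_\gamma:\gamma\in\Gamma_n\}$, and all other $\Delta_j$ empty would give the excluded decomposition. Hence, Lemma 3.3 applies. □

Reflexivity cannot replace the UG property in Proposition 3.1. The underlying space in the next example is a variant of that of Kutzarova and Troyanski (Ref. 12); its family of finite sets goes back to Benyamini and Starbird (Ref. 13).

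**Example 3.1.** There is a reflexive Banach space containing $C$ and $X$ as in the last assertion of Proposition 3.2.

Let $\Gamma=\prod_{n\ge1}\{1,\dots,n\}$. Let $\mathscr A$ consist of the nonempty sets whose elements, for some $n$, agree in the first $n-1$ coordinates and are pairwise different in the $n$th. By Baire's theorem, one member of any countable cover of $\Gamma$ is dense in a basic open set. This member contains an $n$-element set of $\mathscr A$ for all large $n$. So (b) holds.

Any two distinct elements of a set in $\mathscr A$ determine its index $n$. It follows that the set of vectors in $\{-1,0,1\}^\Gamma$ with support in $\mathscr A\cup\{\varnothing\}$ is pointwise closed, and hence weakly compact in $c_0(\Gamma)$. So is its closed convex hull $W$. Let $U$ be the unit ball of $c_0(\Gamma)$ and $\|\cdot\|_n$ the Minkowski functional of $2^nW+2^{-n}U$. By Lemma 1 of Ref. 14,
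$$G=\Big\{z\in c_0(\Gamma):\|z\|_G^2=\sum_n\|z\|_n^2<\infty\Big\}$$
is a reflexive Banach space, continuously included in $c_0(\Gamma)$, whose unit ball contains $W$.

Each $\|\cdot\|_n$ is equivalent to the supremum norm and invariant under changes of sign. By dominated convergence, the unit vectors form an unconditional basis of $G$. By reflexivity, the coordinate functionals form a bounded unconditional basis of $Y=G^*$. Here, $\sigma_S=1_S\in W$, so (a) holds. After multiplying the norm of $Y$ by a constant, Lemma 3.3 applies to the reflexive space $\mathbb R\times Y$.

The test also fails for a classical ordering.

**Example 3.2.** Let $E$ be the space of finite signed Borel measures on $[0,1]$ with the total variation norm, $C$ its positive cone, and $u_\gamma$ the Dirac measure at $\gamma$. Let $\varphi$ map the nonempty finite subsets $S$ of $[0,1/2[$ injectively into $[1/2,1]$. Let $X$ consist of $0$ and the points $-a_S$, where
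$$a_S=|S|^{-1}\Big(\sum_{\gamma\in S}u_\gamma-u_{\varphi(S)}\Big).$$
The averaging argument of Lemma 3.3 shows that $0\notin\operatorname{PropE}(X,C)$. A measure $e\in C$ has countably many atoms, so the sets $S$ with $-a_S\in e-C$ have a countable union $\Gamma_0$. Take a strictly positive function which equals $1$ off $\Gamma_0$ and has sum at most $1$ over $\Gamma_0$. Its integral is a continuous functional, positive on $C\setminus\{0\}$ and nonpositive at these $a_S$. By Remark 2.1(a), the bounded set $X$ satisfies (6).

The result of Ref. 3 holds in all locally convex spaces. Proposition 3.1 does not extend even to separable Fréchet spaces defined by Hilbert norms.

**Example 3.3.** Let $E$ be the Fréchet space of real arrays $(x_{k,n})_{k\ge1,\,n\ge0}$ such that
$$p_m(x)^2=\sum_{k\le m}\sum_nx_{k,n}^2+\sum_{k>m}\sum_n4^{-n}x_{k,n}^2<\infty,\qquad\forall m\ge1.$$
Its positive cone $C$ is closed and generating. Any weights $0<w_{k,n}\le2^{-k}4^{-n}$ define a continuous functional which is positive on $C\setminus\{0\}$. With $u_{k,n}$ the unit vectors, put
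$$X=\{0\}\cup\{u_{k,n}-u_{k,0}:k,n\ge1\}.$$
This set is bounded. It is closed, since its convergent sequences are eventually constant.

Let $e\in C$. If $u_{k,n}-u_{k,0}\le e$, then $e_{k,n}\ge1$. As $p_k(e)<\infty$, this forces $n\le N_k$, for some $N_k\geq1$ depending only on $e$ and $k$. The weights $w_{k,0}=2^{-k}4^{-N_k}$ and $w_{k,n}=2^{-k}4^{-n}$, $n\ge1$, give a functional which is nonnegative on $X\cap(e-C)$. So $0$ is properly efficient in this section.

Let $K$ be a convex cone with $C\setminus\{0\}\subset\operatorname{int}(K)$. Then, $u_{1,0}+\{p_m<r\}\subset K$ for some $m$ and $r>0$. Also, $u_{m+1,0}-su_{1,0}\in K$ for some $s>0$. Hence,
$$u_{m+1,0}+\{p_m<sr\}\subset K.$$
Since $p_m(u_{m+1,n})=2^{-n}$, we get $u_{m+1,0}-u_{m+1,n}\in K$ for large $n$. Thus, (6) holds.

## 4. Application

One lower section suffices when the cone has interior points. Proposition 3.1 gives the exact number needed otherwise. A set $T\subset C$ is *cofinal* if $T-C=E$.

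**Proposition 4.1.** Let $E$ be a UG space and $C$ a generating ordering cone with empty interior. The least cardinality of a test set equals the least cardinality of a cofinal set, and it is uncountable.

**Proof.** Each set $e-C$ is closed and nowhere dense, so cofinal sets are uncountable. They are test sets by Proposition 3.1.

Conversely, let $T$ be a test set and $c\in C\setminus\{0\}$. The convex hull $T_1$ of $T\cup\{c\}$ is a test set, so $T_1-C$ is absorbing. Therefore, the set of finite sums of elements of $T\cup\{c\}$, with repetitions allowed, is cofinal. Being uncountable, it has the same cardinality as $T$. □

The same class of spaces governs the comparison of the two notions of proper efficiency.

**Proposition 4.2.** In a UG space, Benson's and Lampe's proper efficiency coincide for every set and every ordering cone. If $E$ has an unconditional basis, this property characterizes the UG spaces.

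**Proof.** The first assertion is Lemma 3.2 together with Remark 2.1(b). If $E$ has an unconditional basis and is not a UG space, take $C$ and $X$ from Lemma 3.3, as in the proof of Proposition 3.2. Condition (1) holds at $0$ for every countable subset of $X$ containing $0$. Since closures in $E$ are determined by sequences, it holds for $X$. However, $0\notin\operatorname{PropE}(X,C)$. □

The converse parts of Propositions 3.2 and 4.2 use the unconditional basis, and we do not know whether they hold for all reflexive spaces. The sets $X$ in our examples are not compact, so the test for compact sets outside the UG spaces is not settled here.
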